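# A Direct Proof of the Stratified Necessary Conditions for Differential Inclusions with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bettiol, Boccia and Vinter extended Clarke's stratified necessary conditions to problems with a pathwise state constraint. Their theorem covers possibly unbounded, non-convex differential inclusions that satisfy pseudo-Lipschitz and tempered growth hypotheses relative to an open convex radius multifunction. We prove it under the same hypotheses, without appeal to any earlier necessary condition of optimal control or the calculus of variations. The proof applies Ekeland's principle to one penalized functional and passes to the limit once. A squared distance penalty on the velocity removes the need to lift the inclusion, and reduces non-triviality of the multipliers to a short estimate. The hybrid subdifferential of the state constraint is taken with its usual convex hull, and an example shows that the theorem is false without it.

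**Keywords:** Necessary Conditions, Optimal Control, Differential Inclusions, State Constraints.

## 1 Introduction

The subject of this paper is the derivation of first order optimality conditions for the problem

$$
(P)\quad\begin{cases}\text{Minimize } \ell(x(S),x(T))\\ \text{over } x(\cdot)\in W^{1,1}([S,T];\mathbb R^n)\text{ such that}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\\ (x(S),x(T))\in E,\\ h(t,x(t))\le 0\ \text{ for all } t\in[S,T].\end{cases}
$$

Here $S<T$, the functions $\ell$ and $h$ are real valued, $E\subset\mathbb R^n\times\mathbb R^n$, and $F(t,x)\subset\mathbb R^n$. An arc meeting all three constraints is called *feasible*.

The Euler Lagrange inclusion and the Weierstrass condition were obtained for unbounded, non-convex $F$ by Ioffe [9], and with state constraints by Vinter and Zheng [17]. Clarke [6, 7] gave them a *stratified* form. In this form an arc need only be optimal among competitors with velocities in a prescribed set $R(t)$, and both the Lipschitz hypothesis and the Weierstrass condition refer to that set. Bettiol, Boccia and Vinter [1] proved the stratified conditions for $(P)$, state constraint included.

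The proofs of such results known to us pass through separately established necessary conditions for a more regular problem. Following Clarke, the authors of [1] 'lift' $F$ to a Lipschitz multifunction in a higher dimension and apply the unstratified state constrained theorem [16, Thm. 10.3.1] to perturbations of the lifted problem. Ioffe [10] gave a shorter proof of Clarke's theorem by means of his 'optimality alternative', which leads to unconstrained variational problems. The reduction to problems of Bolza is pursued in [11, 12]. For a recent account of the field, see [2].

Our contribution is a proof of the theorem of [1] that needs no intermediate theorem of this kind. We relax the dynamics to $\dot x\in F(t,u)$, where $u(\cdot)$ is merely measurable, and penalize $x-u$ quadratically. At a point supplied by Ekeland's principle the costate is given by an explicit formula, and $(u(t),\dot x(t))$ solves a finite dimensional minimization problem for almost every $t$. The Euler Lagrange inclusion, the Weierstrass condition and non-triviality are all read off from that problem.

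Several ingredients are borrowed. Decoupling the state from the velocity by a quadratic penalty is Clarke's idea [5, 6]. Applying Ekeland's principle to the Euclidean norm of the constraint residuals, and gaining convexity by rapid switching, are classical devices (see, e.g., [13]). So is the treatment of the state constraint as a supremum functional [4]. A velocity penalty vanishing on an inner approximation of $R(t)$ appears in [1], where it is nonsmooth and accompanies the lifting. What we add is the observation that, in the decoupled problem, a *squared* distance penalty makes lifting unnecessary (Lemma 4.4), and the direct proof that results.

We write $\mathbb B$ and $\bar{\mathbb B}$ for the open and closed Euclidean unit balls, $d_A$ for the distance to a set $A$, and $a^+=\max\{a,0\}$. The norm on $W^{1,1}$ is $|x(S)|+\|\dot x\|_{L^1}$, and $\|\cdot\|_\infty$ is the supremum norm. Elements of $NBV^+[S,T]$ are identified with finite non-negative Borel measures, and $\|\mu\|_{TV}$ is the total mass. A vector $\zeta$ is a *regular normal* to $C$ at $a\in C$ if $\zeta\cdot(a'-a)\le o(|a'-a|)$ for $a'\in C$. The limiting normal cone $N_C(a)$ consists of the limits of regular normals at points of $C$ tending to $a$. The limiting subdifferential of $f$ is $\partial f$ (see [14, 16]).

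## 2 Stratified Necessary Conditions under State Constraints

Fix a feasible arc $\bar x(\cdot)$. A *radius multifunction* for $\bar x(\cdot)$ is a measurable multifunction $R(\cdot)$ with open convex values such that $\dot{\bar x}(t)\in R(t)$ a.e.

**Definition.** The arc $\bar x(\cdot)$ is a *$W^{1,1}$ local minimizer w.r.t. $R(\cdot)$* if, for some $\epsilon>0$, no feasible arc with $\|x-\bar x\|_{W^{1,1}}\le\epsilon$ and $\dot x(t)\in R(t)$ a.e. has lower cost.

The hypotheses are those of [1]. For some $\epsilon>0$:

**(H1)** $E$ is closed, and $\ell$ is Lipschitz near $(\bar x(S),\bar x(T))$.

**(H2)** For every $t$, $h$ is upper semicontinuous near $(t,\bar x(t))$, and $h(t,\cdot)$ is Lipschitz on $\bar x(t)+\epsilon\bar{\mathbb B}$ with a constant $k_h$ independent of $t$.

**(H3)** $F$ has non-empty values and is $\mathcal L\times\mathcal B$ (Lebesgue $\times$ Borel) measurable. The graph of $F(t,\cdot)$ over $\bar x(t)+\epsilon\bar{\mathbb B}$ is closed.

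**(H4)** There is $k\in L^1$ such that, for a.e. $t$ and all $x,x'\in\bar x(t)+\epsilon\bar{\mathbb B}$,
$$F(t,x')\cap R(t)\subset F(t,x)+k(t)|x-x'|\bar{\mathbb B}.$$

**(H5)** There are $r_0>0$, $\gamma\in(0,1)$ and $r\in L^1$ such that, for a.e. $t$ and all $x\in\bar x(t)+\epsilon\bar{\mathbb B}$,
$$r(t)\ge r_0,\qquad \dot{\bar x}(t)+\gamma^{-1}r(t)\bar{\mathbb B}\subset R(t),\qquad F(t,x)\cap\big(\dot{\bar x}(t)+r(t)\bar{\mathbb B}\big)\ne\emptyset .$$

The hybrid subdifferential [4, 16] is

$$\partial_x^>h(t,x):=\operatorname{co}\big\{\lim_i\nabla_xh(t_i,x_i)\ :\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\big\},\tag{2.1}$$

where the sequences are those along which the gradients exist and converge.

**Theorem 2.1** ([1, Thm. 2.1]). *Let $\bar x(\cdot)$ be a $W^{1,1}$ local minimizer for $(P)$ w.r.t. a radius multifunction $R(\cdot)$, and let (H1)–(H5) hold. Then there are $p\in W^{1,1}$, $\lambda\ge0$, $\mu\in NBV^+[S,T]$ and a $\mu$-integrable function $m$ such that, with $q(t):=p(t)+\int_{[S,t]}m(s)\,\mu(ds)$,*

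*(i) $\lambda+\|p\|_\infty+\|\mu\|_{TV}=1$;*

*(ii) $\dot p(t)\in\operatorname{co}\{\zeta:(\zeta,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}$ a.e.;*

*(iii) $(p(S),-q(T))\in\lambda\,\partial\ell(\bar x(S),\bar x(T))+N_E(\bar x(S),\bar x(T))$;*

*(iv) $q(t)\cdot\dot{\bar x}(t)\ge q(t)\cdot v$ for all $v\in F(t,\bar x(t))\cap R(t)$, a.e.;*

*(v) $m(t)\in\partial_x^>h(t,\bar x(t))$ $\mu$-a.e., and $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$.*

In the version of [1] dated January 27, 2014, the formula for $\partial_x^>h$ is printed without 'co'. We read this as a misprint, because the theorem would otherwise be false (Example 1).

## 3 Counter Examples and Discussion

**Example 1.** *The convex hull in (2.1) is needed.* Take $n=2$, $[S,T]=[0,1]$, $F\equiv\{0\}$, $R\equiv\mathbb R^2$, $E=\mathbb R^4$, the cost $-x_1(1)-x_2(1)$, and
$$h(t,x)=\max\{x_1,x_2\}-t .$$
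The feasible arcs are the constants with $x_1,x_2\le0$. Thus $\bar x\equiv0$ is a minimizer, and (H1)–(H5) hold.

Conditions (ii) and (iii) force $p\equiv0$, and (v) forces $\mu=c\,\delta_0$ for some $c\ge0$. Then (iii) and (i) read $c\,m(0)=\lambda(1,1)$ and $\lambda+c=1$. Hence $c>0$ and the components of $m(0)$ are equal. But the only limits of gradients of $h(t,\cdot)$ are $(1,0)$ and $(0,1)$.

**Example 2.** *Truncating the velocities destroys the bound on normals.* Under (H4), normals $(\zeta,\pi)$ to the graph of $F(t,\cdot)$ at the relevant points satisfy $|\zeta|\le k(t)|\pi|$ (Lemma 4.1). Consider the Lipschitz multifunction $F(x)=\{0,\,1+|x|\}$ of [1, Example 2], and restrict velocities to $[-1,1]$. The point $(0,1)$ is isolated in the truncated graph, so every vector is normal there.

Lifting deals with this obstacle by changing the multifunction. The price is an extra costate component, and one must show that it is not the only multiplier to survive. In [1] this takes three cases, the last with two subcases. That proof also uses a change of time, state augmentation and two successive limits, all on top of the unstratified theorem.

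We keep the truncated graph. If the multipliers were small, the velocity penalty would keep almost every velocity away from the truncation boundary, and its gradient would be uniformly small. The bound on normals would then apply almost everywhere and contradict the normalization of the residuals. Once non-triviality is known, the times at which the boundary is reached are disposed of by the Cauchy–Schwarz inequality.

## 4 Proof of Thm. 2.1

Besides standard real and functional analysis (including the theorems of Rademacher, Dunford–Pettis and Mazur, and disintegration of measures), we use four facts.

**(T1)** *Ekeland's principle* [8]. Let $J\ge0$ be continuous on a complete metric space $(Z,d)$, and let $J(z_0)\le\eta^2$ with $\eta>0$. Then some $z_*$ with $d(z_*,z_0)\le\eta$ and $J(z_*)\le J(z_0)$ minimizes $J+\eta\,d(\cdot,z_*)$.

**(T2)** *The minimax theorem* [15]. Let $\mathcal C$ and $\mathcal M$ be non-empty convex subsets of Hausdorff topological vector spaces, with $\mathcal M$ compact. Let $f(c,\nu)$ be continuous and convex in $c\in\mathcal C$, and continuous and affine in $\nu\in\mathcal M$. If $\max_\nu f(c,\nu)\ge0$ for every $c$, then some $\nu$ satisfies $f(c,\nu)\ge0$ for every $c$.

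**(T3)** *Measurable selection* [3, Chap. III]. An $\mathcal L\times\mathcal B$ measurable subset of $[S,T]\times\mathbb R^d$ has a Lebesgue measurable projection on $[S,T]$, and admits a measurable selection over that projection.

**(T4)** *Finite dimensional calculus* [14, 16]. If $a$ locally minimizes a finite sum of locally Lipschitz functions $f_i$ over a locally closed set $C$, then $0\in\sum\partial f_i(a)+N_C(a)$. If $f$ is locally Lipschitz and $\psi$ is $C^1$ and non-decreasing, then $\partial(\psi\circ f)(a)\subset\psi'(f(a))\,\partial f(a)$. The maps $\partial f$ and $N_C$ have locally closed graphs, and $\partial f$ is locally bounded.

After translation we may assume that $\bar x\equiv0$ and $\ell(0,0)=0$. Decrease $\epsilon$ so that it serves in the Definition and in all the hypotheses, with $\ell$ Lipschitz on $\epsilon\bar{\mathbb B}$. Increase $k$ so that $k\ge\max\{1,r\}$. Statements involving $F$, $R$, $k$ or $r$ are understood for a.e. $t$. Integrals in $t$ are over $[S,T]$ unless indicated otherwise.

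**Lemma 4.1.** *If $|u|<\epsilon$, $v\in F(t,u)\cap R(t)$ and $(\zeta,\pi)\in N_{\operatorname{Gr}F(t,\cdot)}(u,v)$, then $|\zeta|\le k(t)|\pi|$.*

*Proof.* Since $\epsilon\mathbb B\times R(t)$ is open, it suffices to treat regular normals. For small $s>0$, (H4) gives $v_s\in F(t,u+s\zeta)$ with $|v_s-v|\le sk(t)|\zeta|$. Hence
$$s|\zeta|^2-sk(t)|\zeta||\pi|\le(\zeta,\pi)\cdot(s\zeta,v_s-v)\le o(s).$$
Divide by $s$ and let $s\downarrow0$. $\square$

### The penalized problem

Fix an integer $j\ge(1-\gamma)^{-1}$ and define the compact convex sets
$$K_j(t):=(1-j^{-1})\overline{R(t)}\ \cap\ j\,r(t)\bar{\mathbb B}.$$
Because $R(t)$ is open and convex, $(1-j^{-1})\overline{R(t)}+j^{-1}R(t)\subset R(t)$. Together with (H5), this gives
$$r(t)\bar{\mathbb B}\subset K_j(t),\qquad K_j(t)+j^{-1}r(t)\bar{\mathbb B}\subset R(t).\tag{4.1}$$
The sets $K_j(t)$ increase with $j$, and their interiors cover $R(t)$. Put
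$$\phi_t(v):=\frac{d_{K_j(t)}(v)^2}{r(t)},\qquad D(t):=\Big\{(u,v):|u|\le\epsilon,\ v\in F(t,u),\ d_{K_j(t)}(v)\le\frac{r(t)}j\Big\}.$$
The function $\phi_t$ is $C^1$, with $|\nabla\phi_t|=2d_{K_j(t)}/r(t)$. The set $D(t)$ is closed, and its points satisfy $v\in R(t)$ and $|v|\le(j+1)r(t)$. The graph of $D$ is $\mathcal L\times\mathcal B$ measurable, since $d_{F(t,u)}(v)$ and $d_{K_j(t)}(v)$ are continuous in $v$ and measurable in the other variables [14, Chap. 14].

Call $(x,u)\in W^{1,1}\times L^1$ a *pair* if $(u(t),\dot x(t))\in D(t)$ a.e. Let $Z$ consist of all $z=(x,u,e)$ such that $(x,u)$ is a pair, $\|x\|_{W^{1,1}}\le\epsilon$ and $e\in E\cap\epsilon\bar{\mathbb B}$. It contains $0$ and is complete for the norm $\|z\|:=\|x\|_{W^{1,1}}+\|u\|_{L^1}+|e|$.

The functional $H(x):=\sup_th(t,x(t))^+$ vanishes at $0$ and is $k_h$-Lipschitz on $\{\|x\|_\infty\le\epsilon\}$. For $\eta>0$ with $2\sqrt\eta<\min\{1,\epsilon,r_0\}$, define
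$$\Phi(z):=\Big[\big((\ell(e)+\eta^2)^+\big)^2+H(x)^2+|(x(S),x(T))-e|^2+\int k|x-u|^2dt\Big]^{1/2}.$$
We have $\Phi>0$ on $Z$. Indeed, at a zero of $\Phi$ the arc $x$ would be feasible, with $\|x\|_{W^{1,1}}\le\epsilon$, $\dot x(t)\in R(t)$ a.e., and cost at most $-\eta^2$.

The functional $J(z):=\Phi(z)+\int\phi_t(\dot x)\,dt$ is continuous on $Z$ by dominated convergence, and $J(0)=\eta^2$. Let $z_*=(x_*,u_*,e_*)$ be the point given by (T1), so that
$$\|z_*\|\le\eta,\qquad 0<\Phi_*:=\Phi(z_*)\le\eta^2.$$
Since $\Phi\le\Phi^2/(2\Phi_*)+\Phi_*/2$, with equality at $z_*$,
$$z_*\ \text{ minimizes }\ \frac{\Phi(z)^2}{2\Phi_*}+\int\phi_t(\dot x)\,dt+\eta\|z-z_*\|\ \text{ over }Z.\tag{4.2}$$
Introduce the normalized residuals
$$\lambda_*:=\frac{(\ell(e_*)+\eta^2)^+}{\Phi_*},\quad\theta:=\frac{H(x_*)}{\Phi_*},\quad(\alpha,\beta):=\frac{(x_*(S),x_*(T))-e_*}{\Phi_*},\quad w:=\frac{x_*-u_*}{\Phi_*}.$$
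They satisfy
$$\lambda_*^2+\theta^2+|\alpha|^2+|\beta|^2+\int k|w|^2dt=1.\tag{4.3}$$
Varying only $e$ in (4.2) and using (T4), we find
$$(\alpha,\beta)\in\lambda_*\partial\ell(e_*)+N_E(e_*)+\eta\bar{\mathbb B}.\tag{4.4}$$

### The costate

Define the compact set
$$\Gamma_\eta:=\operatorname{cl}\big\{(t,\nabla_xh(t,x)):|x|<2\eta,\ h(t,x)>0,\ \nabla_xh(t,x)\text{ exists}\big\}\subset[S,T]\times k_h\bar{\mathbb B}.$$
Let $\mathcal M$ be the set of non-negative measures of mass $\theta$ carried by $\Gamma_\eta$. It is convex and weak\* compact. For continuous $y:[S,T]\to\mathbb R^n$ put
$$\sigma(y):=\max_{\nu\in\mathcal M}\int\xi\cdot y(t)\,\nu(dt,d\xi).$$

**Lemma 4.2.** *The set $\mathcal M$ is non-empty, and $\theta\,(H(x_*+y)-H(x_*))\le\sigma(y)$ whenever $\|y\|_\infty$ is sufficiently small.*

*Proof.* If $\theta=0$, then $\mathcal M=\{0\}$ and the claim is trivial. Otherwise take $\|y\|_\infty<\eta$ with $2k_h\|y\|_\infty<H(x_*)$. Then $H(x_*+y)>k_h\|y\|_\infty$, so in computing $H(x_*+y)$ we need only consider times $t$ with $h(t,x_*(t)+y(t))>k_h\|y\|_\infty$.

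For such $t$, the function $h(t,\cdot)$ is positive near the segment from $x_*(t)$ to $x_*(t)+y(t)$, and this segment lies in $2\eta\mathbb B$. By the theorems of Rademacher and Fubini, there are arbitrarily small $c\in\mathbb R^n$ such that $h(t,\cdot)$ is differentiable at $x_*(t)+c+sy(t)$ for a.e. $s\in[0,1]$. The gradients $\xi$ at these points satisfy $(t,\xi)\in\Gamma_\eta$. In particular $\mathcal M\neq\emptyset$, and $\xi\cdot y(t)\le\sigma(y)/\theta$. Integrating in $s$ and letting $c\to0$ gives
$$h(t,x_*(t)+y(t))\le h(t,x_*(t))+\sigma(y)/\theta\le H(x_*)+\sigma(y)/\theta.\qquad\square$$

The terms of (4.2) that will not be linearized are collected in
$$L_t(u,v):=\frac{k(t)|x_*(t)-u|^2}{2\Phi_*}+\phi_t(v)+\eta|u-u_*(t)|+\eta|v-\dot x_*(t)|.$$

**Lemma 4.3.** *There are $\nu_*\in\mathcal M$ and $p_*\in W^{1,1}$ such that, with $q_*(t):=p_*(t)+\int_{[S,t]\times\mathbb R^n}\xi\,d\nu_*$,*
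$$\dot p_*=kw,\qquad|p_*(S)-\alpha|\le\eta,\qquad q_*(T)=-\beta,\tag{4.5}$$
*and, for a.e. $t$,*
$$(u_*(t),\dot x_*(t))\ \text{ minimizes }\ L_t(u,v)-q_*(t)\cdot v\ \text{ over }D(t).\tag{4.6}$$

*Proof.* To each pair $(x,u)$ attach the triple $(y,a,b)\in C([S,T];\mathbb R^n)\times\mathbb R^2$ given by
$$y:=x-x_*,\qquad a:=\int\big(L_t(u,\dot x)-L_t(u_*,\dot x_*)\big)dt,\qquad b:=\int\big(k|u-u_*|+|\dot y|\big)dt.$$
Let $\mathcal C$ be the closure of the set of these triples. It contains $0$.

We claim that $\mathcal C$ is convex. Divide $[S,T]$ into $2i$ equal intervals, and let $\chi_i$ be the indicator function of the odd-numbered ones. For $f\in L^1$ we have $\int_S^t\chi_if\to\frac12\int_S^tf$ uniformly in $t$, as is seen by approximating $f$ with step functions. Given pairs $(x',u')$ and $(x'',u'')$, define pairs $(x^i,u^i)$ by
$$x^i(S)=\tfrac12\big(x'(S)+x''(S)\big),\qquad(u^i,\dot x^i)=\chi_i\,(u',\dot x')+(1-\chi_i)(u'',\dot x'').$$
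Their triples converge to the midpoint of the two given triples. So the closed set $\mathcal C$ is midpoint convex, and hence convex.

Now compare $z_*$ with $(x,u,e_*)$ in (4.2). This point lies in $Z$ when $\|y\|_\infty+b$ is small. Expand the squares, using Lemma 4.2 and the identities
$$H(x)^2-H(x_*)^2=2\Phi_*\theta\,\big(H(x)-H(x_*)\big)+\big(H(x)-H(x_*)\big)^2,$$
$$|x-u|^2=|x_*-u|^2+2\Phi_*\,w\cdot y+2(u_*-u)\cdot y+|y|^2.$$
We obtain constants $C,\delta>0$, independent of the pair, such that
$$\sigma(y)+\Lambda(y)+a\ge-C(\|y\|_\infty+b)^2\quad\text{if }\ \|y\|_\infty+b<\delta,\tag{4.7}$$
where
$$\Lambda(y):=\alpha\cdot y(S)+\beta\cdot y(T)+\int kw\cdot y\,dt+\eta|y(S)|.$$

By continuity, (4.7) extends to $\mathcal C$. Take any $(y,a,b)\in\mathcal C$, apply (4.7) to $s(y,a,b)\in\mathcal C$, divide by $s$ and let $s\downarrow0$. Since $\sigma$ and $\Lambda$ are positively homogeneous, this gives $\sigma(y)+\Lambda(y)+a\ge0$. By (T2), there is $\nu_*\in\mathcal M$ such that
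$$\int\xi\cdot y(t)\,d\nu_*+\Lambda(y)+a\ge0\quad\text{on }\mathcal C.$$

Define $p_*$ by the first and third relations in (4.5). Substituting $y(t)=y(S)+\int_S^t\dot y$ and using Fubini's theorem, we find that every pair satisfies
$$(\alpha-p_*(S))\cdot y(S)+\eta|y(S)|+\int\big(L_t(u,\dot x)-L_t(u_*,\dot x_*)-q_*\cdot(\dot x-\dot x_*)\big)dt\ge0.$$
Taking $u=u_*$ and $y$ constant gives $|p_*(S)-\alpha|\le\eta$.

If (4.6) failed on a set of positive measure, (T3) would select strictly better points of $D(t)$ on that set. Use these as $(u,\dot x)$ there, keep $(u_*,\dot x_*)$ elsewhere, and take $y(S)=0$. Since $D$ is integrably bounded, this defines a pair, and it violates the last inequality. $\square$

We draw two consequences from (4.6), omitting the argument $t$ where convenient. First, comparison with the point $(x_*(t),v)$ shows that, for all $v\in F(t,x_*(t))\cap K_j(t)$,
$$\frac{k|x_*-u_*|^2}{2\Phi_*}+\phi_t(\dot x_*)+q_*\cdot(v-\dot x_*)\le\eta\big(2\epsilon+|v-\dot x_*|\big).\tag{4.8}$$

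Second, call $t$ *interior* if $|u_*(t)|<\epsilon$ and $d_{K_j(t)}(\dot x_*(t))<r(t)/j$. At such a time, $D(t)$ coincides with $\operatorname{Gr}F(t,\cdot)$ near $(u_*(t),\dot x_*(t))$. Thus (T4) gives, for a.e. interior $t$,
$$\big(\dot p_*,\ q_*-\nabla\phi_t(\dot x_*)\big)\in N_{\operatorname{Gr}F(t,\cdot)}(u_*,\dot x_*)+\eta(\bar{\mathbb B}\times\bar{\mathbb B}).\tag{4.9}$$
Since $\dot p_*=kw$ and $k\ge1$, Lemma 4.1 then yields
$$|w|\le|q_*|+|\nabla\phi_t(\dot x_*)|+2\eta.\tag{4.10}$$

### Non-triviality

Put $\kappa:=\lambda_*+\|p_*\|_\infty+\theta$, and note that $\|q_*\|_\infty\le(1+k_h)\kappa$.

**Lemma 4.4.** *For each fixed $j$, $\ \liminf_{\eta\downarrow0}\kappa>0$.*

*Proof.* Suppose that $\kappa\to0$ along a sequence $\eta\downarrow0$. Then $\lambda_*$, $\theta$ and $\|q_*\|_\infty$ tend to $0$. By (4.5), so do $\alpha$ and $\beta$.

By (H5) and (4.1), we may use in (4.8) a velocity with $|v|\le r(t)$, for which $|v-\dot x_*|\le(j+2)r$. Dividing by $r$, and using $k\ge r\ge r_0$ and $2\Phi_*\le1$, we get
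$$|x_*-u_*|^2+\Big(\frac{d_{K_j(t)}(\dot x_*)}{r}\Big)^2\le(j+2)\big(\|q_*\|_\infty+\eta\big)+\frac{2\epsilon\eta}{r_0}\quad\text{a.e.}$$
The right side is independent of $t$ and tends to $0$. Since also $\|x_*\|_\infty\le\eta$, almost every $t$ is interior once $\eta$ is small, and $\nabla\phi_t(\dot x_*)\to0$ in $L^\infty$. By (4.10), $w\to0$ in $L^\infty$. Every term on the left of (4.3) therefore tends to $0$, a contradiction. $\square$

### Passage to the limit

The set $A:=\{t:|u_*(t)|+|\dot x_*(t)|>\sqrt\eta\}$ has measure at most $\sqrt\eta$. For $t\notin A$ we have $|u_*(t)|<\epsilon$ and $\dot x_*(t)\in r_0\bar{\mathbb B}\subset K_j(t)$, so $t$ is interior and $\nabla\phi_t(\dot x_*(t))=0$. By the Cauchy–Schwarz inequality and (4.3),
$$\int_A|\dot p_*|\,dt\le\Big(\int_Ak\,dt\Big)^{1/2}\to0\quad\text{as }\eta\downarrow0.$$
Lemma 4.4 therefore lets us choose, for each $j$, a value $\eta=\eta_j\le4^{-j}$ such that
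$$\eta+\int_A|\dot p_*|\,dt\le\kappa/j.$$

Write $x_j,u_j,e_j,A_j$ for the corresponding $x_*,u_*,e_*,A$, and set $(\lambda_j,p_j,q_j,\nu_j):=\kappa^{-1}(\lambda_*,p_*,q_*,\nu_*)$. From (4.4), (4.5) and (4.8)–(4.10) we have:

**(A1)** $\lambda_j+\|p_j\|_\infty+\|\nu_j\|_{TV}=1$, and $\nu_j$ is carried by $\Gamma_{\eta_j}$.

**(A2)** $|\dot p_j|\le(k_h+3)k$ a.e. off $A_j$, and $\int_{A_j}|\dot p_j|\,dt\le j^{-1}$.

**(A3)** $(\dot p_j,q_j)\in N_{\operatorname{Gr}F(t,\cdot)}(u_j,\dot x_j)+j^{-1}(\bar{\mathbb B}\times\bar{\mathbb B})$ a.e. off $A_j$.

**(A4)** $(p_j(S),-q_j(T))\in\lambda_j\partial\ell(e_j)+N_E(e_j)+2j^{-1}\bar{\mathbb B}$.

**(A5)** $q_j\cdot(v-\dot x_j)\le j^{-1}(2\epsilon+|v-\dot x_j|)$ for all $v\in F(t,x_j(t))\cap K_j(t)$, a.e.

Clearly $e_j\to0$ and $x_j\to0$ uniformly. The measures of the sets $A_j$ are summable, so almost every $t$ lies in only finitely many of them. For such $t$, $(u_j(t),\dot x_j(t))\to(0,0)$.

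By (A2), the $\dot p_j$ are uniformly integrable. Along a subsequence, then, $\lambda_j\to\lambda$, $p_j\to p$ uniformly, $\dot p_j\to\dot p$ weakly in $L^1$, and $\nu_j\to\nu$ weakly\* on the compact set $[S,T]\times k_h\bar{\mathbb B}$. Disintegrate $\nu(dt,d\xi)=\nu^t(d\xi)\,\mu(dt)$, where $\mu$ is the first marginal of $\nu$ and the $\nu^t$ are probability measures. Put
$$m(t):=\int\xi\,\nu^t(d\xi).$$
With $q$ as in the theorem, $q_j(t)\to q(t)$ at $t=T$ and wherever $\mu(\{t\})=0$, hence almost everywhere. We now check the five assertions.

*(i)* The masses of the $\nu_j$ converge to that of $\mu$, so (i) follows from (A1).

*(ii)* For a.e. $t$, the sequence $\dot p_j(t)$ is bounded by (A2). Let $Q(t)$ be its compact set of cluster points. By (A3) and (T4), every $\zeta\in Q(t)$ satisfies $(\zeta,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(0,0)$. By Mazur's theorem, for a.e. $t$ the vector $\dot p(t)$ lies in the closed convex hull of every tail of the sequence $\dot p_j(t)$. For each $\delta>0$, some tail lies in the closed convex set $\operatorname{co}Q(t)+\delta\bar{\mathbb B}$. Hence $\dot p(t)\in\operatorname{co}Q(t)$.

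*(iii)* This follows from (A4) and the closedness and boundedness properties in (T4).

*(iv)* Fix $t$ outside the null sets excluded above, and let $v\in F(t,0)\cap R(t)$. By (H4) there are $v_j\in F(t,x_j(t))$ with $v_j\to v$. The interiors of the increasing sets $K_j(t)$ cover $R(t)$, so $v_j\in K_j(t)$ for large $j$. Inserting $v_j$ in (A5) and passing to the limit gives $q(t)\cdot v\le0$.

*(v)* The compact sets $\Gamma_\eta$ shrink as $\eta\downarrow0$, so $\nu$ is carried by $\Gamma_0:=\bigcap_\eta\Gamma_\eta$. The section of $\Gamma_0$ at $t$ is exactly the set of limits of gradients in (2.1) at $(t,0)$. For $\mu$-a.e. $t$, the measure $\nu^t$ is carried by this compact section, so its barycenter $m(t)$ lies in $\partial_x^>h(t,0)$. Finally, $\operatorname{supp}\mu$ lies in the compact projection of $\Gamma_0$ on $[S,T]$. At each point $t$ of that projection, upper semicontinuity gives $h(t,0)\ge0$, and feasibility gives $h(t,0)\le0$.

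This proves Theorem 2.1. $\square$
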